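# A Short Proof of the Pointwise Wavelet Rates for a Regression Model with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

Chen and Kou obtained pointwise convergence rates for a linear and a hard thresholding wavelet estimator in a regression model with multiplicative noise. They assume exponential strong mixing, boundedness conditions on the model, Besov smoothness $s>d/p$, and a sufficiently large threshold constant. We give a short, self-contained proof of their theorem for the same estimators under the same assumptions. It quotes no concentration inequality and needs no blocking or coupling. For the thresholding estimator, it also gives a smaller logarithmic factor and a bound in the supremum norm.

## 1. Introduction

Let $(U,V)$ have density $g$ on $[0,1]^d\times\mathbb R$, and let $h$ be the density of $U$. The object of interest is the regression function

$$r(x):=\mathbb E[\rho(V)\mid U=x]=\frac{1}{h(x)}\int_{\mathbb R}\rho(y)g(x,y)\,dy,\qquad x\in[0,1]^d. \tag{1}$$

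In the model with multiplicative noise, no sample from $g$ is available. One observes instead the terms $i=1,\dots,n$ of a strictly stationary process $\{(X_i,Y_i),i\in\mathbb Z\}$ with marginal density

$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad \mu:=\mathbb E[\omega(U,V)]. \tag{2}$$

The functions $\rho$, $\omega$ and $h$ are known.

The integrated risk of wavelet estimators in this model was studied by Chesneau and Shirazi [1] for independent data and by Chaubey et al. [2, 3] for dependent data. Chen and Kou [4, Theorem 3] bounded the pointwise risk under strong mixing, and theirs is the only proof of that theorem known to us. Its scheme also appears in Chesneau et al. [5]. Variances are bounded by Davydov's inequality, tails are bounded by a quoted Bernstein inequality, and the thresholding error is divided into four sums. That Bernstein inequality, due to Rio [6] and Liebscher [7], itself rests on blocking and coupling. Merlevède et al. [8] obtain a related inequality by a Cantor set construction. The pointwise density estimates of Bertin and Klutchnikoff [9] likewise import a Bernstein inequality for dependent data.

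The proof given here has three steps.

1. The error of an empirical coefficient is exactly a bounded multiple of one centered average. Hence the estimator of $\mu$ needs no variance or tail estimate of its own.
2. One quantity controls both the variance and the tail of that average. The tail bound comes from applying the mean value theorem twice to a logistic function of the partial sums.
3. Outside one event of probability $O(n^{-3})$, the thresholding error is bounded by two geometric series. This replaces the four sums and the fourth moment estimate of [4].

Several of these ideas are borrowed. The identity in the first step is the usual one for ratio estimators. Adding one summand at a time and comparing with lagged sums is Lindeberg's method, developed for strong mixing by Rio [10]. The third step follows Donoho et al. [11]; see also Delyon and Juditsky [12] and Giné and Nickl [13]. The tail bound in the second step is of the same type as those in [6, 7], but we have not seen its logistic proof elsewhere.

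### 1.1. Strong Mixing and Assumptions

**Definition 1.** Let $\mathcal F_a^b$ be the $\sigma$-field generated by $\{(X_i,Y_i),a\le i\le b\}$. The strong mixing coefficients of the process are

$$\alpha(k):=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\},\qquad k\ge1.$$

We use only one classical consequence of this definition (cf. Ibragimov [14]). Suppose that $\xi$ is $\mathcal F_{-\infty}^{i}$-measurable, that $\eta$ is $\mathcal F_{i+k}^\infty$-measurable, and that they take values in intervals of lengths $a$ and $a'$. Then

$$|\operatorname{Cov}(\xi,\eta)|\le aa'\alpha(k). \tag{3}$$

Indeed, after rescaling both intervals to $[0,1]$, the covariance equals $\int_0^1\!\int_0^1\operatorname{Cov}(\mathbf I_{\{\xi>t\}},\mathbf I_{\{\eta>t'\}})\,dt\,dt'$, and the integrand is at most $\alpha(k)$ in absolute value.

The assumptions are those of [4]. All constants in them are positive and finite.

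*C1.* $h\ge c_1$ on $[0,1]^d$.

*C2.* $c_2\le\omega\le c_3$ on $[0,1]^d\times\mathbb R$.

*C3.* $\rho\in L^1(\mathbb R)\cap L^\infty(\mathbb R)$.

*C4.* $\alpha(k)\le\gamma e^{-c_4k}$ for all $k\ge1$.

*C5.* For every $k\ge1$, the vector $(X_0,Y_0,X_k,Y_k)$ has a density $f_k$ with $|f_k(x,y,x',y')-f(x,y)f(x',y')|\le c_5$.

### 1.2. Wavelets and Besov Space

Let $\varphi$ and $\psi^1,\dots,\psi^M$, $M=2^d-1$, be the tensor product Daubechies scaling function and wavelets. For $j\ge0$ and $k\in\mathbb Z^d$, put

$$\varphi_{j,k}(x)=2^{jd/2}\varphi(2^jx-k),\qquad \psi^l_{j,k}(x)=2^{jd/2}\psi^l(2^jx-k).$$

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, $x$ and all indices, and $A\sim B$ if $A\lesssim B\lesssim A$. Since $\varphi$ and $\psi^l$ are bounded and compactly supported,

$$\sum_k|\varphi_{j,k}(x)|+\sum_{l,k}|\psi^l_{j,k}(x)|\lesssim 2^{jd/2}. \tag{4}$$

As in [4], we regard $r$ as a compactly supported function on $\mathbb R^d$, equal to zero outside $[0,1]^d$. With $\alpha_{j,k}=\int r\varphi_{j,k}$ and $\beta^l_{j,k}=\int r\psi^l_{j,k}$, we have, for any $j_0\ge0$,

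$$r=\sum_k\alpha_{j_0,k}\varphi_{j_0,k}+\sum_{j\ge j_0}\sum_{l,k}\beta^l_{j,k}\psi^l_{j,k}. \tag{5}$$

The Besov ball $B^s_{p,q}(H)$ is defined through the wavelet coefficients by

$$\|\alpha_{0\cdot}\|_p+\Big\|\big(2^{j(s-d/p+d/2)}\|\beta_{j\cdot}\|_p\big)_{j\ge0}\Big\|_q\le H.$$

Put $\sigma:=s-d/p$. Every $r\in B^s_{p,q}(H)$ satisfies

$$|\beta^l_{j,k}|\le H2^{-j(\sigma+d/2)}. \tag{6}$$

When $\sigma>0$, (4) and (6) show that the series (5) converges uniformly to a bounded function. Formula (1) determines $r$ only almost everywhere, so $r(x)$ is understood as this sum. It agrees with the continuous version of $r$ whenever there is one.

## 2. Wavelet Estimators and Theorem

For a function $u$, let

$$\widehat\theta(u):=\frac{\widehat\mu_n}{n}\sum_{i=1}^n\frac{\rho(Y_i)u(X_i)}{\omega(X_i,Y_i)h(X_i)},\qquad \widehat\mu_n:=\Big[\frac1n\sum_{i=1}^n\frac1{\omega(X_i,Y_i)}\Big]^{-1}. \tag{7}$$

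Set $\widehat\alpha_{j,k}=\widehat\theta(\varphi_{j,k})$, $\widehat\beta^l_{j,k}=\widehat\theta(\psi^l_{j,k})$ and $t_n=\sqrt{\ln n/n}$, where $n\ge2$. The estimators of [4] are

$$\widehat r_n^{\rm lin}:=\sum_{k\in\Omega}\widehat\alpha_{j_0,k}\varphi_{j_0,k},$$

$$\widehat r_n^{\rm non}:=\sum_{k\in\Omega}\widehat\alpha_{j_0,k}\varphi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_{l=1}^M\sum_{k\in\Omega_j}\widehat\beta^l_{j,k}\,\mathbf I_{\{|\widehat\beta^l_{j,k}|\ge\kappa t_n\}}\,\psi^l_{j,k}.$$

Here $\Omega$ and $\Omega_j$ index the basis functions whose supports meet $\operatorname{supp}r$. One may equally use those whose supports meet $[0,1]^d$. In both cases there are $O(2^{jd})$ terms at level $j$, and the omitted coefficients of $r$ at that level vanish.

**Theorem 2.** *In the model (1)–(2), assume C1–C5 and $r\in B^s_{p,q}(H)$, where $p,q\in[1,\infty)$ and $\sigma=s-d/p>0$. If $2^{j_0}\sim n^{1/(2\sigma+d)}$, then*

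$$\sup_x\mathbb E|\widehat r_n^{\rm lin}(x)-r(x)|^2\lesssim n^{-\frac{2\sigma}{2\sigma+d}}. \tag{8}$$

*If $2^{j_0}\sim n^{1/(2m+d)}$ with $m>s$, $2^{j_1}\sim(n/(\ln n)^3)^{1/d}$, and $\kappa$ is a sufficiently large constant, then*

$$\mathbb E\sup_x|\widehat r_n^{\rm non}(x)-r(x)|^2\lesssim\Big(\frac{\ln n}{n}\Big)^{\frac{2\sigma}{2\sigma+d}}. \tag{9}$$

*Remark 3.* Inequality (8) is the first assertion of [4, Theorem 3]. The second assertion is $\mathbb E|\widehat r_n^{\rm non}(x)-r(x)|^2\lesssim(\ln n)^3n^{-2\sigma/(2\sigma+d)}$. It follows from (9) because $2\sigma/(2\sigma+d)<1$.

*Remark 4.* A large $\kappa$ is also required in [4]. Here any constant $\kappa\ge\kappa_0$ works, with $\kappa_0$ from Lemma 6. In particular, $\kappa$ can be chosen independently of $s$, $p$, $q$ and $H$.

## 3. Auxiliary Results

The exponential function in Chernoff's method is unbounded, which makes it a poor match for (3). The logistic function satisfies the same bounds on its first two derivatives but stays below $1$. This is the idea of the first lemma.

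**Lemma 5.** *Let $Z_i=z(X_i,Y_i)$ for a measurable function $z$, with $\mathbb EZ_i=0$ and $|Z_i|\le b$. Put $S_n=Z_1+\dots+Z_n$. Let $N\ge1$ be an integer and let $v\ge\sum_{i=0}^{N-1}\mathbb E|Z_0Z_i|$. Then*

$$\mathbb ES_n^2\le2nv+4n^2b^2\alpha(N), \tag{10}$$

*and, for all $T,\lambda>0$ with $2\lambda Nb\le1$,*

$$\mathbb P(|S_n|\ge T)\le4e^{3\lambda^2vn}\big(e^{-\lambda T}+2n\alpha(N)\big). \tag{11}$$

*Proof.* In $\mathbb ES_n^2=\sum_{i,i'}\mathbb EZ_iZ_{i'}$, the terms with $|i-i'|<N$ contribute at most $2nv$. By (3), each other term is at most $4b^2\alpha(N)$. This proves (10).

For (11), let $F(t):=1/(1+e^{\lambda(T-t)})\in(0,1)$. From $F'=\lambda F(1-F)$ we get $0<F'\le\lambda F$ and $|F''|\le\lambda^2F$. In particular, $\ln F$ is $\lambda$-Lipschitz. Since $e^{2\lambda Nb}<3$,

$$|F''(t)|\le3\lambda^2F(t')\qquad\text{whenever }|t-t'|\le2Nb. \tag{12}$$

Set $S_i=0$ for $i\le0$. For $i\ge1$, let $W_i:=|Z_{i-N+1}|+\dots+|Z_i|\le Nb$. By the mean value theorem, $F(S_i)-F(S_{i-1})=Z_iF'(\zeta)$ for some $\zeta$ with $|\zeta-S_{i-N}|\le W_i$. Every point between $\zeta$ and $S_{i-N}$ lies within $2Nb$ of $S_{i-2N}$. Applying the mean value theorem to $F'$ and using (12), we obtain

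$$F(S_i)-F(S_{i-1})\le Z_i\cdot F'(S_{i-N})+3\lambda^2\,|Z_i|W_i\cdot F(S_{i-2N}).$$

In each product, the factors on the two sides of the dot are at least $N$ time steps apart. Moreover, $\mathbb EZ_i=0$, and $\mathbb E(|Z_i|W_i)\le v$ by stationarity. So (3) gives

$$\mathbb EF(S_i)\le\mathbb EF(S_{i-1})+3\lambda^2v\,\mathbb EF(S_{i-2N})+(2b\lambda+3\lambda^2Nb^2)\,\alpha(N).$$

The last term is at most $2\alpha(N)$. Hence $a_i:=\max_{i'\le i}\mathbb EF(S_{i'})$ satisfies

$$a_i\le(1+3\lambda^2v)a_{i-1}+2\alpha(N),\qquad a_0=F(0)\le e^{-\lambda T},$$

and therefore $a_n\le e^{3\lambda^2vn}(e^{-\lambda T}+2n\alpha(N))$. As $F\ge1/2$ on $[T,\infty)$, we have $\mathbb P(S_n\ge T)\le2a_n$. The same argument applies to $-Z_i$, which proves (11). □

**Lemma 6.** *Assume C1–C5. Let $u$ be $\varphi_{j,k}$ or $\psi^l_{j,k}$ with $\ln n\le2^{jd}\le n$, and put $\theta=\int ru$ and $\widehat\theta=\widehat\theta(u)$. Then*

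$$\mathbb E|\widehat\theta-\theta|^2\lesssim n^{-1}. \tag{13}$$

*If in addition $2^{jd}\le Kn/(\ln n)^3$ for a constant $K$, then*

$$\mathbb P\big(|\widehat\theta-\theta|\ge\kappa t_n/2\big)\lesssim n^{-4}\qquad\text{for all }\kappa\ge\kappa_0, \tag{14}$$

*where $\kappa_0$ depends only on $K$, $d$, the wavelets, $\rho$ and the constants in C1–C5.*

*Proof.* Define

$$G_i:=\frac{\rho(Y_i)u(X_i)}{h(X_i)},\qquad Z_i:=\frac{G_i-\theta}{\omega(X_i,Y_i)}.$$

By (1) and (2), $\mathbb EZ_i=\mu^{-1}(\int ru-\theta)=0$. By (7) and C2,

$$\widehat\theta-\theta=\widehat\mu_n\,S_n/n,\qquad 0<\widehat\mu_n\le c_3. \tag{15}$$

Let $D=2^{jd/2}\ge1$, so that $\|u\|_\infty\lesssim D$ and $\|u\|_1\lesssim D^{-1}$. Note that $f\le(c_3/c_2)g$ by C2. Together with C1, C3 and C5, this gives

$$|G_i|\lesssim D,\qquad \mathbb E|G_i|\le\frac{c_3}{c_2}\|\rho\|_\infty\|u\|_1\lesssim D^{-1},$$

$$\mathbb E|G_0G_i|\le(\mathbb E|G_0|)^2+\frac{c_5}{c_1^2}\|\rho\|_1^2\|u\|_1^2\lesssim D^{-2}\qquad(i\ge1).$$

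Since $|\theta|\le\|\rho\|_\infty\|u\|_1$, we have $|Z_i|\lesssim|G_i|+D^{-1}$. Thus the same three orders of magnitude hold with $Z$ in place of $G$. In particular, $|Z_i|\le b$ with $b\lesssim D$, and $\mathbb EZ_0^2\le b\,\mathbb E|Z_0|\lesssim1$.

Take $N=\lceil6c_4^{-1}\ln n\rceil$. By C4 and $D^2\ge\ln n$,

$$\alpha(N)\le\gamma n^{-6},\qquad \sum_{i=0}^{N-1}\mathbb E|Z_0Z_i|\lesssim1+ND^{-2}\lesssim1.$$

So Lemma 5 applies with a constant $v$. As $b^2\lesssim n$, inequality (10) gives $\mathbb ES_n^2\lesssim n$, and (13) follows from (15).

Under the additional hypothesis, $Nbt_n\lesssim D(\ln n)^{3/2}n^{-1/2}\le\sqrt K$. We can therefore fix a constant $\delta>0$ such that $2\delta Nbt_n\le1$ and $3\delta^2v\le1$. Apply (11) with $\lambda=\delta t_n$ and $T=\kappa nt_n/(2c_3)$. By (15) and $nt_n^2=\ln n$,

$$\mathbb P\big(|\widehat\theta-\theta|\ge\kappa t_n/2\big)\le4n\big(n^{-\delta\kappa/(2c_3)}+2\gamma n^{-5}\big).$$

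This proves (14) with $\kappa_0=10c_3/\delta$. □

## 4. Proof of Theorem

By (7) and C1–C3, every empirical coefficient at level $j$ satisfies, almost surely,

$$|\widehat\theta(u)|\lesssim2^{jd/2}. \tag{16}$$

Both estimators are thus bounded for each fixed $n$, so it suffices to consider large $n$. Then every level used by either estimator satisfies $\ln n\le2^{jd}\le n$.

*Proof of (8).* Subtract (5) from $\widehat r_n^{\rm lin}$. Minkowski's inequality, together with (4), (6) and (13), gives

$$\big(\mathbb E|\widehat r_n^{\rm lin}(x)-r(x)|^2\big)^{1/2}\lesssim2^{j_0d/2}n^{-1/2}+\sum_{j\ge j_0}2^{-j\sigma}\lesssim n^{-\frac{\sigma}{2\sigma+d}}.\qquad\square$$

*Proof of (9).* Let $\mathcal E$ be the event that every empirical coefficient appearing in $\widehat r_n^{\rm non}$ is within $\kappa t_n/2$ of the true coefficient. There are $O(2^{j_1d})=O(n)$ such coefficients, so (14) gives $\mathbb P(\mathcal E^c)\lesssim n^{-3}$. By (4) and (16), $\sup_x|\widehat r_n^{\rm non}(x)-r(x)|\lesssim2^{j_1d}\le n$. Hence $\mathcal E^c$ contributes $O(n^{-1})$ to the left side of (9), which is negligible.

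Now work on $\mathcal E$, and consider a wavelet coefficient $\beta$ with estimate $\widehat\beta$. If $\widehat\beta$ is kept, then $|\beta|\ge\kappa t_n/2\ge|\widehat\beta-\beta|$. If it is discarded, the error is $|\beta|\le3\kappa t_n/2$. In both cases,

$$\big|\widehat\beta\,\mathbf I_{\{|\widehat\beta|\ge\kappa t_n\}}-\beta\big|\le\min\big\{\tfrac32\kappa t_n,\ |\beta|\big\}. \tag{17}$$

Define the real number $J$ by $2^J=(n/\ln n)^{1/(2\sigma+d)}$. Since $m>\sigma>0$, we have $j_0\le J\le j_1$ for large $n$. At levels $j\le J$, use the first bound in (17), which also holds for the scaling coefficients. At levels $j>J$, use the second, which also holds for $j>j_1$, where the estimate is zero. By (4) and (6),

$$\sup_x|\widehat r_n^{\rm non}(x)-r(x)|\lesssim t_n\sum_{j_0\le j\le J}2^{jd/2}+\sum_{j>J}2^{-j\sigma}\lesssim t_n2^{Jd/2}+2^{-J\sigma}=2\Big(\frac{\ln n}{n}\Big)^{\frac{\sigma}{2\sigma+d}}$$

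on $\mathcal E$. Squaring and adding the contribution of $\mathcal E^c$ proves (9). □

## References

[1] C. Chesneau and E. Shirazi, "Nonparametric wavelet regression based on biased data," *Communications in Statistics-Theory and Methods*, vol. 43, pp. 2642–2658, 2014.

[2] Y. P. Chaubey, C. Chesneau, and E. Shirazi, "Wavelet-based estimation of regression function for dependent biased data under a given random design," *Journal of Nonparametric Statistics*, vol. 25, pp. 53–71, 2013.

[3] Y. P. Chaubey and E. Shirazi, "On MISE of a non linear wavelet estimator of the regression function based on biased data under strong mixing," *Communications in Statistics-Theory and Methods*, vol. 44, pp. 885–899, 2015.

[4] J. Chen and J. Kou, "Nonparametric pointwise estimation for a regression model with multiplicative noise," *Journal of Function Spaces*, vol. 2021, Article ID 1599286, 2021.

[5] C. Chesneau, J. Fadili, and B. Maillot, "Adaptive estimation of an additive regression function from weakly dependent data," arXiv:1111.3994.

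[6] E. Rio, "The functional law of the iterated logarithm for stationary strongly mixing sequences," *Annals of Probability*, vol. 23, pp. 1188–1203, 1995.

[7] E. Liebscher, "Strong convergence of sums of α-mixing random variables with applications to density estimation," *Stochastic Processes and their Applications*, vol. 65, pp. 69–80, 1996.

[8] F. Merlevède, M. Peligrad, and E. Rio, "Bernstein inequality and moderate deviations under strong mixing conditions," *IMS Collections*, 2009; arXiv:1202.4777.

[9] K. Bertin and N. Klutchnikoff, "Pointwise adaptive estimation of the marginal density of a weakly dependent process," arXiv:1604.00039.

[10] E. Rio, "About the Lindeberg method for strongly mixing sequences," *ESAIM: Probability and Statistics*, vol. 1, pp. 35–61, 1997.

[11] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, and D. Picard, "Wavelet shrinkage: asymptopia?," *Journal of the Royal Statistical Society, Series B*, vol. 57, pp. 301–369, 1995.

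[12] B. Delyon and A. Juditsky, "On minimax wavelet estimators," *Applied and Computational Harmonic Analysis*, vol. 3, pp. 215–228, 1996.

[13] E. Giné and R. Nickl, "Uniform limit theorems for wavelet density estimators," *Annals of Probability*, vol. 37, pp. 1605–1646, 2009.

[14] I. A. Ibragimov, "Some limit theorems for stationary processes," *Theory of Probability and Its Applications*, vol. 7, pp. 349–382, 1962.
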